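\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}

\title{Every High-Confidence Density Estimator Can Be Made Private\\ at an Optimal, Dimension-Free Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior sampling satisfies Rényi Differential Privacy (RDP) when records have bounded influence and the prior is strong. We show that its statistical accuracy can be obtained privately without either restriction. We give a black-box transformation of an arbitrary density estimator that preserves its sub-Gaussian Hellinger risk up to constants, at every data distribution simultaneously. Under approximate differential privacy, it needs no prior and multiplies the sample size $n$ by $O(\log(n/\delta)/\epsilon)$. Under $(\lambda,\epsilon)$-RDP, the factor is $O(\lambda\log L+\sqrt{\lambda/\epsilon})$, where a prior guess may underestimate the true density by $e^L$. Neither factor involves a dimension or a covering number, and both are optimal. For agnostic learners with no tail bound, we reduce the best general private sample size from order $n^2$ to order $n^{3/2}$.
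\end{abstract}

\section{Introduction}

Publishing a fitted model reveals something about the people whose records were used to fit it. Differential privacy limits this disclosure by requiring a randomized output. Bayesian inference already involves random sampling, so it is natural to hope that it can be made private at little statistical cost.

Geumlek, Song and Chaudhuri \cite{GSC} pursued this hope under Rényi Differential Privacy. They treat exponential families with bounded sufficient statistics and generalized linear models with bounded gradients. In these models, any privacy level can be reached by strengthening the prior or weakening the likelihood, and they measure the resulting loss of accuracy by experiment. Two questions lie behind their work. How much accuracy must be given up in an arbitrary model? How much does the prior have to know?

We answer both questions for density estimation. Take any estimator, such as a posterior draw, whose squared Hellinger error on $n$ records is of order $K/n$ with exponential tails. The number $K$ may depend on the unknown distribution in any way. We construct a private estimator with the same guarantee, up to constants, from $O(kn)$ records, where $k$ is as follows.

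\begin{center}
\begin{tabular}{lll}
\toprule
Privacy requirement & Prior knowledge & Overhead $k$\\
\midrule
$(\epsilon,\delta)$-DP & none & $\log(n/\delta)/\epsilon$\\
$(\lambda,\epsilon)$-RDP & $p\le e^L\nu$ on most of the mass of $p$ & $\lambda\log L+\sqrt{\lambda/\epsilon}$\\
$(\lambda,\rho\lambda)$-RDP for all $\lambda$ & the same & $\lceil\sqrt{L/\rho}\,\rceil$\\
\bottomrule
\end{tabular}
\end{center}

Here $p$ is the true density, $\nu$ is a public density such as a prior predictive, and $L\ge\log(100n)$. Each row has a matching lower bound. In particular, RDP of a fixed order depends exponentially less on the prior than RDP of all orders. Because the guarantee holds separately at each $p$, it also preserves adaptive rates, oracle inequalities and guarantees under misspecification.

The main step is a lemma that turns any Hilbert-valued estimator with sub-Gaussian error into an equally accurate one with small sensitivity on \emph{every} data set. The sensitivity is small enough that we can privately sample $\Theta(n)$ synthetic records, and then estimate the density from those. The results concern sample size. The mechanisms call the original estimator exponentially many times.

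\section{Background}

\subsection{Privacy Model.}

Two data sets of equal size are \emph{neighboring} if one is obtained from the other by replacing a record. The Rényi divergence of order $\lambda$ is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int P^\lambda Q^{1-\lambda}$.

\begin{definition}[\cite{DKMMN,Mironov,BS}]
Let $P$ and $Q$ range over the output distributions of a mechanism on neighboring data sets. The mechanism is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. It is $(\lambda,\epsilon)$-RDP if $D_\lambda(P\|Q)\le\epsilon$. It is $\rho$-zCDP if it is $(\lambda,\rho\lambda)$-RDP for all $\lambda>1$.
\end{definition}

All three notions survive post-processing, and Rényi divergences add over product distributions. We also use the following facts \cite{Mironov,BS}.
\begin{itemize}
\item If $\lambda>1$ and $D_\lambda(P\|Q)\le\epsilon$, then $P(E)\le(e^\epsilon Q(E))^{1-1/\lambda}$.
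\item If $D_\lambda(P\|Q)\le\rho\lambda$ for all $\lambda>1$, then $P(E)\le e^{\rho+2\sqrt{\rho\log(1/\delta)}}Q(E)+\delta$.
\item A $\rho$-zCDP mechanism has $\KL(P\|Q)\le\rho j^2$ on data sets that differ in $j$ records.
\end{itemize}

\subsection{Density Estimation.}

Records lie in a standard Borel space $\X$, and densities are taken with respect to a $\sigma$-finite measure $\mu$. The squared Hellinger distance is $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu\le2$. An \emph{estimator} $\A$ is a jointly measurable map from $n$ records to a density. It may be randomized. In that case our mechanisms draw its seed once, independently of the data, and use that seed in every call.

Fix $\gamma\in(0,1/4]$. Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$.

\begin{definition}
The complexity of $\A$ at a density $p$ is
\[
K(p)=1+\log\E\exp\big(\gamma n\,h^2(\A(X_1,\dots,X_n),p)\big),\qquad X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}p.
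\]
\end{definition}

Thus $h^2\le(K(p)+\xi)/(\gamma n)$ with probability at least $1-e^{-\xi}$, for every $\xi>0$. Conversely, a deviation bound of this familiar form bounds the complexity after $\gamma$ is halved. Section~\ref{sec:app} gives examples.

We extend $\A$ to sequences of any length. It uses the first $n$ entries, and returns a fixed density if there are fewer than $n$.

\begin{observation}\label{obs:length}
Let $S$ be an i.i.d.\ sample from $p$ whose length is independent of its entries, and is either $\mathrm{Bin}(4n,1/2)$ or Poisson with mean at least $4n$. Then $\E\exp(\gamma nh^2(\A(S),p))\le e^{K(p)}$.
\end{observation}

Indeed, a Chernoff bound gives $\Pr(|S|<n)\le e^{-n/2}$, so short samples contribute at most $e^{2\gamma n-n/2}\le1$.

\subsection{Related Work.}

The privacy of posterior sampling has been studied under pure and approximate DP \cite{DNMR,WFS} and under RDP \cite{GSC,ZL}. These analyses need tail conditions on the log-likelihood ratio of a single record.

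Private density estimation has largely relied on the geometry of the model. Private hypothesis selection \cite{BKSW} needs a small or locally small cover. The reductions from privacy to robustness in \cite{HKMN,AUZ} pay for a dimension or a ratio of volumes, which is hard to control even for Gaussian mixtures \cite{AMN}. Some hypothesis is needed: Bun et al.\ \cite{BKMS} give a class that can be learned to a fixed error, but not privately to that error.

The closest work is by Afzali et al.\ \cite{AAB}, who prove that every class learnable to arbitrary accuracy is learnable under approximate DP. They also construct private samplers, and we credit them with the route from private sampling to private learning. For agnostic learning, their sample size is the product of two non-private sample sizes and a factor $\log(1/(\alpha\delta))/\epsilon$, where $\alpha$ is the error. We replace this quadratic dependence by a linear one for estimators with exponential tails, and by the power $3/2$ for all agnostic learners. We do not optimize approximation constants.

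Several ingredients are borrowed. Averaging over batches is due to \cite{NRS}. Thresholding a vector of bounded $\ell_2$ sensitivity is used for private set union \cite{GGK}. The use of doubly exponential tails at bounded Rényi orders comes from \cite{BDRS}. Representing distributions on a shared Poisson process is standard; see \cite{LE}. Our stabilization lemma is related to Minty's extension theorem for H\"older maps \cite{Minty} and to Lipschitz extensions in privacy \cite{RS}. Bagging makes a bounded Hilbert-valued estimator stable on average over the deleted record \cite{SBW}, whereas privacy needs stability for every record.

\section{RDP Mechanisms based on Arbitrary Estimators}

This section presents the mechanisms and their guarantees. All proofs are in the appendix.

\subsection{Background: Stabilization and Selection}

Let $a$ map finite sequences of records to a separable Hilbert space $\Hil$. For a sequence $D$, let $\E_{S\subseteq D}$ denote the uniform average over its $2^{|D|}$ subsequences. For $y\in\Hil$ put
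\[
R_D(y)=\log\E_{S\subseteq D}\exp\big(\|a(S)-y\|^2\big),\qquad
\widetilde R_D(y)=\min_{T\subseteq D}\big\{R_T(y)+(|D|-|T|)\log2\big\}.
\]
Let $\Phi_D$ be the pointwise supremum of all functions $y\mapsto\frac12\|y\|^2+\langle w,y\rangle+\beta$ that lie below $\widetilde R_D$ everywhere. The \emph{stabilization} of $a$ is $a^\circ(D)=\arg\min_y\Phi_D(y)$.

\begin{lemma}\label{lem:stab}
The stabilization is well defined and has the following properties.
\begin{enumerate}
\item[(a)] If $D'$ is obtained from $D$ by $j$ insertions and deletions, then $\|a^\circ(D)-a^\circ(D')\|^2\le2j$.
\item[(b)] For every $D$ and every $y\in\Hil$, we have $\|a^\circ(D)-y\|^2\le4R_D(y)$.
\end{enumerate}
\end{lemma}

The lemma is deterministic and refers to no model. Applied to $a=\sqrt{\gamma n\A}$, it gives an estimator that a single record can move by only $O(1/n)$ in squared Hellinger distance. This is why $\Theta(n)$ synthetic records are affordable. Hellinger distance only controls the Rényi order $1/2$, however, and a rare output could still identify someone. To reach higher orders, we keep a candidate point with appreciable probability only if many batches of the data support it.

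We use the following selection rule. For $L\ge1$ and $\ell\in[1,2L]$, let
\[
\psi(\ell)=\frac13\left(\frac{1-1/\ell}{1-1/(2L)}+\frac{\log\ell}{\log(2L)}+\frac{\sqrt\ell-1}{\sqrt{2L}-1}\right),\qquad
\sigma(v)=\exp\big(-\psi^{-1}(1-v)\big).
\]
Then $\sigma$ increases from $\sigma(0)=e^{-2L}$ to $\sigma(1)=e^{-1}$.

\begin{lemma}\label{lem:select}
Let $v,v'\in[0,1]$ and $\lambda>1$, and let $P,Q$ be Bernoulli with means $\sigma(v),\sigma(v')$. Then:
\begin{enumerate}
\item[(a)] $|\sqrt{\sigma(v)}-\sqrt{\sigma(v')}|\le4|v-v'|$.
\item[(b)] $D_\lambda(P\|Q)\le C\lambda(v-v')^2$, provided that $\lambda|v-v'|\log(2L)\le1/24$.
\item[(c)] $D_\lambda(P\|Q)\le C\lambda L(v-v')^2$.
\end{enumerate}
\end{lemma}

\subsection{Mechanisms and Privacy Guarantees}

Set $m=100n$ and $u=\gamma/400$, and write $\clip(s)=\min\{1,\max\{0,s\}\}$. We represent a density $q$ by a softened indicator of the region under its graph,
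\[
\varphi_q(x,t)=\clip\big(\sqrt{q(x)/t}-1\big),\qquad(x,t)\in\X\times(0,\infty).
\]
It equals $1$ for $t\le q(x)/4$ and $0$ for $t\ge q(x)$.

\begin{algorithm}[h]
\caption{Synthetic Sample}\label{alg:sample}
\begin{algorithmic}[1]
\REQUIRE $4kn$ records; estimator $\A$; $L\ge\log m$; optionally a public density $\nu$.
\STATE Draw a Poisson process $Z$ on $\X\times(0,\infty)$ with intensity $m\,d\mu\,dt$.
\STATE Define $a(S)=\sqrt u\,(\varphi_{\A(S)}(z))_{z\in Z}\in\ell_2(Z)$.
\STATE Split the records into batches $D_1,\dots,D_k$ of size $4n$, and set $f_j=a^\circ(D_j)/\sqrt u$.
\STATE Let $f$ be the projection of $\bar f=\frac1k\sum_jf_j$ onto the centered ball of radius $\sqrt{2m}$. Set $v_z=\clip(2f_z-1)$.
\STATE If $\nu$ is given, set $U=\{(x,t)\in Z:t\le e^L\nu(x)\}$. Otherwise set $U=\{z\in Z:v_z>0\}$.
\STATE Keep each $z\in U$ independently with probability $\sigma(v_z)$.
\STATE Release the sequence $Y$ of first coordinates of the kept points, in uniformly random order.
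\end{algorithmic}
\end{algorithm}

For each $S$, the vector in step 2 almost surely has finite support. If it does not, we replace it by zero. The vector $v$ always has at most $8m$ nonzero entries.

\begin{algorithm}[h]
\caption{Private Density Estimate}\label{alg:est}
\begin{algorithmic}[1]
\REQUIRE The output $Y$ of Algorithm~\ref{alg:sample}; estimator $\A$.
\STATE Define $b(S)=\sqrt{\gamma n\,\A(S)}\in L_2(\mu)$, and set $F=b^\circ(Y)$.
\STATE Release $\hat p=F^2/\|F\|^2$, or a fixed density if $F=0$.
\end{algorithmic}
\end{algorithm}

The next two theorems together form our main result. The first makes no assumption about the estimator or the data.

\begin{theorem}[Privacy]\label{thm:priv}
The joint output of Algorithms~\ref{alg:sample} and~\ref{alg:est} has the following guarantees.
\begin{enumerate}
\item[(a)] With $\nu$, it is $(\lambda,\epsilon)$-RDP if $k\ge C(\lambda\log L+\sqrt{\lambda/\epsilon})$.
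\item[(b)] With $\nu$, it is $\rho$-zCDP if $k\ge C\sqrt{L/\rho}$.
\item[(c)] Without $\nu$, it is $(\epsilon,\delta)$-DP for $\epsilon,\delta\in(0,1]$ if $L=\log(m/\delta)$ and $k\ge CL/\epsilon$.
\end{enumerate}
\end{theorem}

Let $\tau(p)=\Pr_{X\sim p}(p(X)>e^L\nu(X))$ when $\nu$ is given, and $\tau(p)=0$ otherwise.

\begin{theorem}[Accuracy]\label{thm:acc}
For every $k\ge1$ and every density $p$, if the records are i.i.d.\ from $p$, then
\[
\log\E\exp\big(cn\,h^2(\hat p,p)\big)\le C\big(K(p)+n\tau(p)\big).
\]
In particular, $\E h^2(\hat p,p)\le C\big(K(p)/n+\tau(p)\big)$.
\end{theorem}

The mechanism does not need to know $K(p)$. The term $\tau(p)$ is also easy to control. Since $\E_p\log_+(p/\nu)\le\KL(p\|\nu)+1$, Markov's inequality gives
\begin{equation}\label{eq:tau}
\tau(p)\le1/n\quad\text{whenever}\quad L\ge n\,(\KL(p\|\nu)+1).
\end{equation}
At a fixed Rényi order, a poor prior guess therefore costs only the \emph{logarithm} of a bound on its KL divergence from the truth.

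The overheads cannot be improved. For $J\ge2$, let $\M_J$ be the set of distributions on $\{0,\dots,J\}$ whose support contains at most one nonzero point. The empirical distribution has $K(p)\le C$ on $\M_J$. If $\nu$ is uniform and $L=\log(J+1)$, then $\tau(p)=0$.

\begin{theorem}[Tightness]\label{thm:lower}
Let $L=\log(J+1)$. Every private estimator $\hat p$ on $N$ records has $\sup_{p\in\M_J}\E h^2(\hat p,p)\ge c\min\{1,k^*/N\}$, where
\begin{enumerate}
\item[(a)] $k^*=\lambda\log L+\sqrt{\lambda/\epsilon}$ under $(\lambda,\epsilon)$-RDP with $2\le\lambda\le1/\epsilon$;
\item[(b)] $k^*=\sqrt{L/\rho}$ under $\rho$-zCDP;
\item[(c)] $k^*=\log(1/\delta)/\epsilon$ under $(\epsilon,\delta)$-DP with $1/J\le\delta\le\min\{\epsilon^2,1/4\}$.
\end{enumerate}
\end{theorem}

For large $n$, risk $O(1/n)$ thus requires $\Omega(k^*n)$ records. This matches Theorem~\ref{thm:priv} when $L\ge\log m$ in (a) and (b), and when $\delta\le1/n$ in (c).

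\subsection{Extension: Other Analyses of the Synthetic Sample}

Once $Y$ is public, it can be used for any high-confidence analysis at no further privacy cost.

\begin{theorem}\label{thm:synth}
There is an $M\in[9n,100n]$, depending only on $n$ and $L$, with the following property. Let the records be i.i.d.\ from $p$, and let $S^*$ be an i.i.d.\ sample from $p$ of length $\mathrm{Poisson}(M/2)$. For every measurable map $b$ from finite sequences to a separable Hilbert space, and every target $y$ in that space,
\[
\log\E\exp\big(c\|b^\circ(Y)-y\|^2\big)\le C\Big(K(p)+n\tau(p)+\log\E\exp\big(\|b(S^*)-y\|^2\big)\Big).
\]
\end{theorem}

\subsection{Extension: Agnostic Learners without Tail Bounds}

An agnostic learner can be run directly on the synthetic sample. If we also omit stabilization and use more batches, no tail bound is needed. Here $\TV$ is total variation distance.

\begin{theorem}\label{thm:agn}
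Let $\M$ be a set of densities, $\epsilon,\delta\in(0,1]$ and $n\ge\log(1/\delta)$. Suppose that $\E\,\TV(\A(X_1,\dots,X_n),p)\le A\cdot\TV(p,\M)+\alpha$ for every density $p$. Then there is an $(\epsilon,\delta)$-DP estimator on $O(n^{3/2}\log(2n/\delta)/\epsilon)$ records such that, for every $p$,
\[
\E\,\TV(\hat p,p)\le C(1+A)\big(A\cdot\TV(p,\M)+\alpha+1/n\big).
\]
\end{theorem}

\section{RDP for General Priors and Unbounded Exponential Families}\label{sec:app}

\subsection{Background: Non-Private Bounds}

Let $\Pi$ be a prior on densities, which may be improper. Consider one draw from the diffused posterior proportional to $\prod_iq(X_i)^{1/2}\,d\Pi(q)$, with a fixed default if this measure cannot be normalized. The next bound is a variant of the localized bounds of Zhang \cite{Zhang}.

\begin{lemma}\label{lem:post}
With $\gamma=1/8$, this estimator has $K(p)\le K_\Pi(p)$, where
\[
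K_\Pi(p)=1+\frac12\log\frac{\int\exp(-nD_{1/2}(p\|q)/4)\,d\Pi(q)}{\int\exp(-nD_{3/2}(p\|q)/2)\,d\Pi(q)},
\]
provided both integrals are finite and positive.
\end{lemma}

We also use the following result of Baraud and Birg\'e \cite{BB}. Let $\M_1,\M_2,\dots$ now be any countable sets of densities, where $\M_j$ is a VC-subgraph class of index $V_j$. There are an estimator and a universal constant $C_0$ such that, for every density $p$ and $\xi>0$, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:bb}
h^2(\A(X_1,\dots,X_n),p)\le C_0\left[\inf_j\Big\{h^2(p,\M_j)+\frac{V_j\log(en)+\log j}{n}\Big\}+\frac\xi n\right].
\end{equation}

\subsection{Mechanisms and Privacy Guarantees}

\begin{corollary}\label{cor:app}
Each of the following can be achieved from $4kn$ records, under any of the three privacy guarantees of Theorem~\ref{thm:priv}, with universal constants.
\begin{enumerate}
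\item[(a)] For any prior $\Pi$, we have $\E h^2(\hat p,p)\le C(K_\Pi(p)/n+\tau(p))$ at every $p$ for which $K_\Pi(p)$ is defined.
\item[(b)] For any exponential families $\M_1,\M_2,\dots$ dominated by $\mu$, of dimensions $d_j\ge1$, and for every $p$,
\[
\E h^2(\hat p,p)\le C\left[\inf_j\Big\{h^2(p,\M_j)+\frac{d_j\log(en)+\log j}{n}\Big\}+\tau(p)\right].
\]
\end{enumerate}
\end{corollary}

Neither part bounds a likelihood ratio or a sufficient statistic. For example, take the family $\mathcal N(\theta,I_d)$ with the flat prior. The ratio in Lemma~\ref{lem:post} is $6^{d/2}$, so $K_\Pi\le1+d/2$. Let $\nu$ be a product of Cauchy densities. For $\|\theta\|_\infty\le R$, with $R\ge3$, we have $\KL(p\|\nu)=O(d\log R)$. By \eqref{eq:tau}, the risk $O(d/n)$ is attained under $(\lambda,\epsilon)$-RDP with overhead
\[
k=O\big(\lambda\log(2nd\log R)+\sqrt{\lambda/\epsilon}\big).
\]

\section{Conclusion}

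For density estimation with exponential confidence, privacy costs a factor in sample size that does not depend on the complexity of the model. We have determined this factor up to constants for three notions of privacy. Under RDP of a fixed order, a very weak prior suffices. Two questions remain open: which estimators can be stabilized in polynomial time, and whether the exponent $3/2$ in Theorem~\ref{thm:agn} can be lowered to $1$.

\begin{thebibliography}{99}\small
\bibitem{AAB} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
\bibitem{AMN} H.~Ashtiani, M.~Majid, and S.~Narayanan. Sample-efficient private learning of mixtures of Gaussians. arXiv:2411.02298, 2024.
\bibitem{AUZ} H.~Asi, J.~Ullman, and L.~Zakynthinou. From robustness to privacy and back. In \emph{ICML}, 2023.
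\bibitem{BB} Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: General theory and applications. \emph{Ann. Statist.}, 46, 2018.
\bibitem{BDRS} M.~Bun, C.~Dwork, G.~Rothblum, and T.~Steinke. Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.
\bibitem{BKMS} M.~Bun, G.~Kamath, A.~Mouzakis, and V.~Singhal. Not all learnable distribution classes are privately learnable. In \emph{ALT}, 2024.
\bibitem{BKSW} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu. Private hypothesis selection. In \emph{NeurIPS}, 2019.
\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{DNMR} C.~Dimitrakakis, B.~Nelson, A.~Mitrokotsa, and B.~Rubinstein. Robust and private Bayesian inference. In \emph{ALT}, 2014.
\bibitem{DKMMN} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.
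\bibitem{GSC} J.~Geumlek, S.~Song, and K.~Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. In \emph{NIPS}, 2017. arXiv:1710.00892.
\bibitem{GGK} S.~Gopi, P.~Gulhane, J.~Kulkarni, J.~H. Shen, M.~Shokouhi, and S.~Yekhanin. Differentially private set union. In \emph{ICML}, 2020.
\bibitem{HKMN} S.~Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan. Robustness implies privacy in statistical estimation. In \emph{STOC}, 2023.
\bibitem{LE} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{Minty} G.~Minty. On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.}, 76, 1970.
\bibitem{Mironov} I.~Mironov. Rényi differential privacy. In \emph{CSF}, 2017.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
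\bibitem{RS} S.~Raskhodnikova and A.~Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In \emph{FOCS}, 2016.
\bibitem{SBW} J.~Soloff, R.~F. Barber, and R.~Willett. Stability via resampling: Statistical problems beyond the real line. Preprint, 2024.
\bibitem{WFS} Y.-X. Wang, S.~Fienberg, and A.~Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In \emph{ICML}, 2015.
\bibitem{Zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.
\bibitem{ZL} R.~Zhou and F.~Liu. On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of the Stabilization and Selection Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
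Let $D^-$ be $D$ with one entry deleted. Half of the subsequences of $D$ omit that entry, so
\begin{equation}\label{eq:del}
R_{D^-}\le R_D+\log2.
\end{equation}
We claim that $|\widetilde R_D-\widetilde R_{D^-}|\le\log2$. Every $T\subseteq D^-$ is also a subsequence of $D$, with one more deletion, so $\widetilde R_D\le\widetilde R_{D^-}+\log2$. For the other direction, take $T\subseteq D$. If $T$ omits the entry, it is available for $D^-$ with fewer deletions. Otherwise remove the entry from $T$. The number of deletions is unchanged, and $R_T$ rises by at most $\log2$ by \eqref{eq:del}. This proves the claim.

Next fix $y,y'\in\Hil$ and $T\subseteq D$. Average the inequality $\frac12\|y'-y\|^2\le\|a(S)-y'\|^2+\|a(S)-y\|^2$ over $S\subseteq T$. Jensen's inequality and \eqref{eq:del} give
\[
\tfrac12\|y'-y\|^2\le R_T(y')+R_T(y)\le R_T(y')+(|D|-|T|)\log2+R_D(y).
\]
So $y'\mapsto\frac12\|y'-y\|^2-R_D(y)$ is one of the functions in the supremum defining $\Phi_D$. Hence
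\begin{equation}\label{eq:sand}
\tfrac12\|y'-y\|^2-R_D(y)\le\Phi_D(y')\le R_D(y').
\end{equation}
The function $\Phi_D$ is therefore finite. By construction it is lower semicontinuous and $1$-strongly convex, so it has a unique minimizer $f=a^\circ(D)$. By \eqref{eq:sand},
\[
\tfrac12\|f-y\|^2-R_D(y)\le\Phi_D(f)\le\Phi_D(y)\le R_D(y),
\]
which is (b).

For (a), the claim gives $|\widetilde R_D-\widetilde R_{D'}|\le j\log2$. Shifting each minorant by this constant gives $|\Phi_D-\Phi_{D'}|\le j\log2$. With $f'=a^\circ(D')$, strong convexity yields
\[
\|f-f'\|^2\le\big(\Phi_D(f')-\Phi_D(f)\big)+\big(\Phi_{D'}(f)-\Phi_{D'}(f')\big)\le2j\log2.
\]

Finally, $a^\circ$ is measurable when $a$ is. Indeed, $\Phi_D-\frac12\|\cdot\|^2$ is the biconjugate of the continuous, quadratically growing function $\widetilde R_D-\frac12\|\cdot\|^2$. Both conjugates are finite and continuous, so they can be computed over a countable dense set. The minimizer is a limit of approximate minimizers from that set.
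\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Write $\sigma(v)=e^{-\ell}$, $\sigma(v')=e^{-\ell'}$ and $s=|v-v'|$. Each summand of $\psi$ is increasing, so
\begin{equation}\label{eq:three}
|1/\ell-1/\ell'|\le3s,\qquad|\log(\ell/\ell')|\le3s\log(2L),\qquad|\sqrt\ell-\sqrt{\ell'}|\le3s\sqrt{2L}.
\end{equation}
As a function of $1/\ell$, the quantity $e^{-\ell/2}$ has derivative $\frac12\ell^2e^{-\ell/2}\le1.1$. This proves (a).

Let $\eta,\eta'$ be the log-odds of $P,Q$. Since $\ell,\ell'\ge1$, we have $|\eta-\eta'|\le2|\ell-\ell'|$ and $\eta'\le\frac12-\ell'$. As in \cite{GSC}, we express the divergence through the log-partition function. With $G(t)=\log(1+e^{\eta'+t(\eta-\eta')})$, the mean value theorem for divided differences gives a $t\in[0,\lambda]$ such that
\begin{equation}\label{eq:bern}
D_\lambda(P\|Q)=\frac{G(\lambda)-\lambda G(1)+(\lambda-1)G(0)}{\lambda-1}=\frac\lambda2G''(t)\le2\lambda(\ell-\ell')^2e^{1/2-\ell'+2\lambda|\ell-\ell'|}.
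\end{equation}

\emph{Case 1: $|\ell-\ell'|\le\ell'/(4\lambda)$.} The first bound in \eqref{eq:three} gives $|\ell-\ell'|\le3s\ell\ell'\le4s\ell'^2$. So \eqref{eq:bern} is at most $32\lambda s^2\ell'^4e^{(1-\ell')/2}\le C\lambda s^2$. Under the hypothesis of (b), the second bound in \eqref{eq:three} gives $|\ell/\ell'-1|\le e^{1/(8\lambda)}-1\le1/(4\lambda)$. We are then in this case, which proves (b).

\emph{Case 2: $|\ell-\ell'|>\ell'/(4\lambda)$.} Now $\ell+\ell'\le9\lambda|\ell-\ell'|$, and so
\[
(\sqrt\ell-\sqrt{\ell'})^2\ge\frac{(\ell-\ell')^2}{2(\ell+\ell')}\ge\frac{|\ell-\ell'|}{18\lambda}.
\]
By the third bound in \eqref{eq:three}, $D_\lambda\le D_\infty\le|\eta-\eta'|\le2|\ell-\ell'|\le C\lambda Ls^2$. The two cases together prove (c).
\end{proof}

\subsection{Privacy Proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix neighboring data sets. Condition on $Z$ and on the seed of $\A$, which are independent of the data. It suffices to compare the distributions of the set of kept points.

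Only one batch differs, by one deletion and one insertion. By Lemma~\ref{lem:stab}(a), the corresponding $f_j$ moves by at most $2/\sqrt u$. Projection and clipping are contractions, so the two vectors $v,v'$ from step 4 satisfy
\[
\|v-v'\|_\infty\le\|v-v'\|_2\le\frac4{k\sqrt u}.
\]

If $\nu$ is given, $U$ is almost surely finite and is the same for both data sets. We sum the bounds of Lemma~\ref{lem:select} over $U$. This gives $D_\lambda\le C\lambda/k^2$ when $k\ge C\lambda\log L$, and $D_\lambda\le C\lambda L/k^2$ for all $\lambda$. Parts (a) and (b) follow.

For (c), let $P,Q$ be the two distributions of the kept set. Let $\widetilde P,\widetilde Q$ be the distributions obtained when both runs take $U$ to be the union of the supports of $v$ and $v'$. Each run gains at most $8m$ candidates, and keeps each with probability $e^{-2L}=\delta^2/m^2$. Thus $\TV(P,\widetilde P)$ and $\TV(Q,\widetilde Q)$ are at most $0.08\delta$.

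For $k\ge CL/\epsilon$, Lemma~\ref{lem:select}(c) gives $D_\lambda(\widetilde P\|\widetilde Q)\le\lambda\epsilon^2/(16L)$ for all $\lambda>1$. Since $\log(2/\delta)\le L$, this implies $\widetilde P(E)\le e^\epsilon\widetilde Q(E)+\delta/2$. Therefore
\[
P(E)\le e^\epsilon Q(E)+\delta/2+0.08(1+e)\delta\le e^\epsilon Q(E)+0.8\delta.\qedhere
\]
\end{proof}

\subsection{Accuracy Proofs}

Fix $p$, and write $K=K(p)$ and $\tau=\tau(p)$. For $B\ge1$, call a nonnegative random variable $W$ \emph{$B$-controlled} if $\log\E e^{cW}\le CB$. Constant multiples preserve this property. So do sums of a bounded number of terms, by H\"older's inequality, and averages of any number of terms, by convexity. We use the exponential formula for Poisson processes,
\begin{equation}\label{eq:camp}
\E\exp\Big(\sum_{z\in Z}g(z)\Big)=\exp\Big(m\iint(e^g-1)\,d\mu\,dt\Big)\qquad(g\ge0).
\end{equation}

We compare the mechanism with an ideal version that knows $p$. Let $v^*=\clip(2\varphi_p-1)$. The actual and ideal selection probabilities are
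\[
\sigma_z=\sigma(v_z)\mathbf 1\{z\in U\},\qquad\sigma^*_z=\sigma(v^*_z)\mathbf 1\{v^*_z>0\}.
\]
The value $\sigma^*_{(x,t)}$ depends only on $t/p(x)$. It is $1/e$ for $t\le p(x)/4$ and $0$ for $t\ge p(x)$. Hence $m\int\sigma^*_{(x,t)}\,dt=Mp(x)$, for a number $M\in[m/(4e),m]\subset[9n,100n]$ that does not depend on $p$.

Let $Y^*$ be the output obtained by selecting with $\sigma^*$. By thinning and projecting the Poisson process, $Y^*$ is exactly an i.i.d.\ sample from $p$ of length $\mathrm{Poisson}(M)$.

\begin{lemma}\label{lem:xi}
The variable $\Xi=\sum_{z\in Z}(\sqrt{\sigma_z}-\sqrt{\sigma_z^*})^2$ is $(K+n\tau)$-controlled.
\end{lemma}

\begin{proof}
For any density $q$,
\[
\varphi_q(x,t)-\varphi_p(x,t)=\int_{\sqrt{p(x)}}^{\sqrt{q(x)}}t^{-1/2}\,\mathbf 1\{s^2/4<t<s^2\}\,ds.
\]
For each $s>0$, the integrand has squared $L_2(dt)$ norm $\log4$. Minkowski's inequality gives $\iint(\varphi_q-\varphi_p)^2\le2h^2(q,p)$. Since $e^s-1\le2s$ on $[0,1]$, equation \eqref{eq:camp} yields
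\begin{equation}\label{eq:embed}
\E_Z\exp\big(u\|\varphi_q-\varphi_p\|^2\big)\le\exp\big(4um\,h^2(q,p)\big)=\exp\big(\gamma n\,h^2(q,p)\big),
\end{equation}
where the norm is that of $\ell_2(Z)$.

Apply Lemma~\ref{lem:stab}(b) with $y=\sqrt u\,\varphi_p$. A uniform subsequence $S$ of $D_j$ is an i.i.d.\ sample of length $\mathrm{Bin}(4n,1/2)$, independent of $Z$. By \eqref{eq:embed} and Observation~\ref{obs:length},
\[
\E\exp\big(u\|f_j-\varphi_p\|^2/4\big)\le\E\exp\big(u\|\varphi_{\A(S)}-\varphi_p\|^2\big)\le e^K.
\]
Thus $\|\bar f-\varphi_p\|^2\le\frac1k\sum_j\|f_j-\varphi_p\|^2$ is $K$-controlled.

Let $N_p\sim\mathrm{Poisson}(m)$ count the points of $Z$ with $t<p(x)$. Since $\|\varphi_p\|^2\le N_p$, the squared distance from $\varphi_p$ to the ball in step 4 is at most $(N_p-2m)_+$. Therefore
\[
\|v-v^*\|^2\le8\|\bar f-\varphi_p\|^2+8(N_p-2m)_+.
\]
Also $\E e^{(N_p-2m)_+}\le1+e^{(e-3)m}\le2$. So $\|v-v^*\|^2$ is $K$-controlled.

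Suppose $\nu$ is given. For $z\in U$, Lemma~\ref{lem:select}(a) gives
\begin{equation}\label{eq:point}
|\sqrt{\sigma_z}-\sqrt{\sigma^*_z}|\le4|v_z-v_z^*|+e^{-L}.
\end{equation}
For $z=(x,t)\notin U$, we have $\sigma_z=0$ and $\sigma_z^*\le\mathbf 1\{t<p(x)\}$. Hence
\[
\Xi\le32\|v-v^*\|^2+2e^{-2L}|U|+N_{\mathrm{out}},
\]
where $N_{\mathrm{out}}$ counts the points with $e^L\nu(x)<t<p(x)$. The variable $|U|$ is Poisson with mean $me^L\le e^{2L}$, so the middle term is $1$-controlled. The last term is Poisson with mean at most $m\tau$, so it is $(1+n\tau)$-controlled.

Suppose $\nu$ is not given. Then \eqref{eq:point} holds at the points where $v$ or $v^*$ is nonzero, and both probabilities vanish elsewhere. There are at most $8m+N_p$ such points. Hence $\Xi\le32\|v-v^*\|^2+2e^{-2L}(8m+N_p)$, and the second term is $1$-controlled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
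Let $\E'$ denote expectation conditional on the data, $Z$ and the seed. Thin the kept points independently, so that each $z$ survives with total probability $\sigma'_z=\min\{\sigma_z,4\sigma_z^*\}$. Let $Y'$ be the resulting subsequence of $Y$, which is again in uniformly random order. Let $I$ be the number of points removed.

If $\sigma_z>4\sigma_z^*$, then $\sigma_z\le4(\sqrt{\sigma_z}-\sqrt{\sigma_z^*})^2$. So $I$ is a sum of conditionally independent indicators with total mean at most $4\Xi$, and
\begin{equation}\label{eq:I}
\E'e^{I/4}\le e^{2\Xi}.
\end{equation}
Next, $\sigma'_z\le4\sigma^*_z$ and $\sigma^*_z\le1/e$. The conditional law of $Y'$ therefore has a density with respect to that of $Y^*$, whose second moment is at most
\begin{equation}\label{eq:chi}
\prod_{z:\sigma_z^*>0}\left(1+\frac{(\sigma_z'-\sigma_z^*)^2}{\sigma_z^*(1-\sigma_z^*)}\right)\le e^{15\Xi}.
\end{equation}

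Put $W(\cdot)=\|b^\circ(\cdot)-y\|^2$. Lemma~\ref{lem:stab}(a) gives $W(Y)\le2W(Y')+4I$. We apply Cauchy--Schwarz twice, using \eqref{eq:I} and \eqref{eq:chi}:
\[
\E'e^{W(Y)/32}\le\big(\E'e^{W(Y')/8}\big)^{1/2}\big(\E'e^{I/4}\big)^{1/2}\le e^{5\Xi}\big(\E'e^{W(Y^*)/4}\big)^{1/4}.
\]
Raise this to a small constant power $\beta\le1$ and take expectations. Jensen's inequality and Cauchy--Schwarz give
\[
\E e^{\beta W(Y)/32}\le\big(\E e^{10\beta\Xi}\big)^{1/2}\big(\E e^{W(Y^*)/4}\big)^{\beta/4}.
\]
Lemma~\ref{lem:xi} bounds the first factor by $e^{C(K+n\tau)}$. A uniform subsequence of $Y^*$ has the law of $S^*$, so Lemma~\ref{lem:stab}(b) gives $\E e^{W(Y^*)/4}\le\E\exp(\|b(S^*)-y\|^2)$. This proves the theorem. The argument allows $b$ to depend on the seed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Apply Theorem~\ref{thm:synth} with $b$ as in Algorithm~\ref{alg:est} and $y=\sqrt{\gamma np}$. By Observation~\ref{obs:length}, its last term is at most $K$. So $\|F-y\|^2$ is $(K+n\tau)$-controlled. Replacing $F$ by $|F|$ does not increase its distance to $y$. Rescaling it to have norm $\|y\|$ at most doubles that distance. Hence $\gamma nh^2(\hat p,p)\le4\|F-y\|^2$, and this also holds when $F=0$.
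\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn}]
Run Algorithm~\ref{alg:sample} without $\nu$, with $L=\log(m/\delta)$ and $k=\lceil C\sqrt n\,L/\epsilon\rceil$. Use batches of size $n$, and replace step 3 by $f_j=\varphi_{q_j}$ with $q_j=\A(D_j)$. Release $\hat p=\A(Y)$, using a fresh seed.

If $0\le g\le1$ and $\iint g\le1$, then \eqref{eq:camp} and Markov's inequality give
\begin{equation}\label{eq:norm}
\Pr(\|g\|^2>2m)\le e^{(e-3)m}\le e^{-m/4}.
\end{equation}

\emph{Privacy.} Apply \eqref{eq:norm} to the two versions of the changed $f_j$. Outside an event of probability $2e^{-m/4}\le0.2\delta$, we have $\|v-v'\|\le4\sqrt{2m}/k$. Off this event, the proof of Theorem~\ref{thm:priv}(c) gives parameters $(\epsilon,0.8\delta)$. The mechanism is therefore $(\epsilon,\delta)$-DP.

\emph{Accuracy.} Condition on $q_1,\dots,q_k$. By \eqref{eq:norm} applied to $\bar f$, omitting the projection changes the output law by at most $e^{-m/4}$ in total variation. Without it, $v=\clip(2\bar f-1)$ is a fixed function on $\X\times(0,\infty)$. So $Y$ is a Poisson sample with intensity $G(x)=m\int\sigma(v)\mathbf 1\{v>0\}\,dt$.

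The function $\sigma$ is $8$-Lipschitz by Lemma~\ref{lem:select}(a). Monotonicity and scaling give $\int|\varphi_q-\varphi_p|\,dt\le|q(x)-p(x)|$. The supports of $v$ and $v^*$ have total measure at most $3$. Consequently
\[
\kappa:=\frac{\|G-Mp\|_1}{M}\le\frac Ck\sum_j\TV(q_j,p)+Ce^{-2L}.
\]
If $\kappa\le1/2$, the length of $Y$ has mean at least $4n$, and its entries are i.i.d.\ from a density $g$ with $\TV(g,p)\le\kappa$. The guarantee of $\A$ at $g$ then bounds the expected error by
\[
A\cdot\TV(p,\M)+\alpha+(1+A)\kappa+e^{-n/2}.
\]
If $\kappa>1/2$, the error is at most $1\le2\kappa$. Finally, the guarantee of $\A$ at $p$ gives $\E\kappa\le C(A\cdot\TV(p,\M)+\alpha+1/n)$.
\end{proof}

\subsection{Tightness}

We first check the statement about the empirical distribution $\hat p_n$. Each $p\in\M_J$ has at most two support points, so Chernoff's bound gives $\Pr(n\KL(\hat p_n\|p)>\xi)\le2e^{-\xi}$. Since $h^2\le\KL$, it follows that $K(p)\le C$.

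\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the worst-case risk is at most $w/40$ for some $w\in(0,1]$. It suffices to show that $Nw\ge ck^*$. For $i\ge1$, let $E_i$ be the event $\hat p(i)\ge w/4$.

When $p$ is the point mass at $0$, we have $h^2(\hat p,p)\ge\sum_{i\ge1}\hat p(i)$. So on the all-zero data set, $\sum_i\Pr(E_i)\le0.1$. Fix an $i$ for which this probability is at most $0.1/J$.

Now let $p$ put mass $w$ on $i$ and the rest on $0$. Outside $E_i$ we have $h^2(\hat p,p)\ge w/4$, so $\Pr(E_i)\ge0.9$. With probability at least $0.9$, at most $10Nw$ records are nonzero. Hence some data set with $j\le10Nw$ nonzero records has $\Pr(E_i)\ge0.8$. Along a path of $j$ neighboring pairs, the probability of $E_i$ thus falls from at least $0.8$ to at most $0.1/J$. We show that $j\ge ck^*$, using $\log(10J)\ge L+1.6$.

(a) At each step, $-\log\Pr(E_i)+(\lambda-1)\epsilon$ grows by a factor of at most $\lambda/(\lambda-1)\le e^{2/\lambda}$. It starts below $1.23$ and ends above $L+1.6\ge1.23\sqrt L$. So $j\ge\frac14\lambda\log L$.

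For the other term, let $P,Q$ be neighboring output distributions. For $r\ge0$ and $\lambda\ge2$,
\[
r^\lambda-1-\lambda(r-1)\ge\tfrac12\lambda(\lambda-1)(r-1)_+^2.
\]
Take $r=dP/dQ$ and integrate against $Q$. This gives
\[
\int_{P>Q}(\sqrt P-\sqrt Q)^2\le\frac{2(e^{(\lambda-1)\epsilon}-1)}{\lambda(\lambda-1)}\le\frac{4\epsilon}\lambda.
\]
By symmetry, $h^2(P,Q)\le8\epsilon/\lambda$. The output distributions at the two ends of the path are at Hellinger distance at least $\sqrt{0.8}-\sqrt{0.1}>1/2$. The triangle inequality gives $j\ge c\sqrt{\lambda/\epsilon}$.

(b) Group privacy and data processing give $\rho j^2\ge0.8\log(10J)-\log2\ge0.8L$.

(c) Iterating the definition gives $0.8\le e^{j\epsilon}(0.1/J+\delta/\epsilon)\le1.1e^{j\epsilon}\sqrt\delta$. Since $\delta\le1/4$, we get $j\epsilon\ge\frac14\log(1/\delta)$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:app}}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
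Let $I_1$ and $I_2$ be the numerator and denominator in the statement. Put
\[
\Lambda_q=\prod_i\sqrt{q(X_i)/p(X_i)},\qquad T_1=\int e^{nh^2(q,p)/4}\Lambda_q\,d\Pi,\qquad T_2=\int\Lambda_q\,d\Pi.
\]
We have $\E\Lambda_q=e^{-nD_{1/2}(p\|q)/2}$ and $h^2\le D_{1/2}$, so $\E T_1\le I_1$.

Let $r_q=\E\Lambda_q^{-1}=e^{nD_{3/2}(p\|q)/2}$, and define the probability measure $d\Pi'=d\Pi/(r_qI_2)$. Then $T_2\ge I_2\int\Lambda_qr_q\,d\Pi'$, and Jensen's inequality gives
\[
\E T_2^{-1}\le I_2^{-1}\int\E(\Lambda_qr_q)^{-1}\,d\Pi'=I_2^{-1}.
\]
In particular, $0<T_2\le T_1<\infty$ almost surely. The posterior mean of $e^{nh^2/8}$ is at most $\sqrt{T_1/T_2}$. By Cauchy--Schwarz, its expectation is at most $\sqrt{I_1/I_2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:app}]
Part (a) combines Lemma~\ref{lem:post} with Theorems~\ref{thm:priv} and~\ref{thm:acc}.

For (b), the members of $\M_j$ have a common support. On that support their logarithms lie in an affine space of dimension at most $d_j+1$. So $\M_j$ is a VC-subgraph class of index $O(d_j)$. Apply \eqref{eq:bb} to countable Hellinger-dense subsets of these families, and take $\gamma=\min\{1/4,1/(2C_0)\}$. Integrating the tail bound gives
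\[
K(p)\le C\inf_j\{nh^2(p,\M_j)+d_j\log(en)+\log j\}.
\]
Theorems~\ref{thm:priv} and~\ref{thm:acc} complete the proof.
\end{proof}

\end{document}
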